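# Exact Convergence Rates for Sparse-Input Neural Networks with a Ridge Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse-input neural network (Feng and Simon, 2017) is fitted with a sparse group lasso penalty on its first-layer weights and a ridge penalty on its other weights. Its excess loss bound, which is $\log p/n$ up to factors of $\log n$, was proved with a norm constraint in place of the ridge penalty. We show that this substitution changes the rate. For almost every true tanh network with $L$ hidden layers, and $p\gg n$ independent features, the best excess loss of a global minimizer over all tunings has exact order $\{\log(p/n)/n\}^{2/(L+2)}$. For $p\ll n/\log n$ it is $O(\log n/n)$. At the customary penalty level with $p\gg n$, some local minimizer attains $\log p/n$, while every global minimizer is inconsistent. For networks with spare nodes we locate the onset of overfitting, including its constant: the training error jumps there from $\sigma^2$ to $\sigma^2/(L+1)^2$. Changing the exponents in the penalty restores the rate $\log p/n$.

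## 1 Introduction

Many prediction problems have far more features than observations, and a response that depends nonlinearly on a few of them. For such problems, Feng and Simon (2017) proposed sparse-input neural networks (SPINN). A sparse group lasso on the first layer selects the features. A ridge penalty on the upper layers keeps the network from evading this selection by shrinking its first layer and amplifying the result.

Their theory concerns a different estimator, whose upper layers are confined to a fixed ball. For this estimator, the excess loss grows only logarithmically with the number of features $p$. In a convex problem, penalties and constraints trace out the same solutions, so the change looks harmless. But the SPINN criterion is not convex. Can the estimator that was proposed be tuned to attain the rate that was proved?

We show that it cannot, and we find its rate. When $p\gg n$, the optimally tuned global minimizer has excess loss of order

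$$\left(\frac{\log(p/n)}{n}\right)^{2/(L+2)},$$

where $L$ is the number of hidden layers. The exponent is $2/3$, $1/2$ and $2/5$ for one, two and three hidden layers. The statement holds at almost every fixed true network, with independent features, a correctly specified architecture, and tuning by an oracle. The loss is specific to global minimization, since the same criterion has a local minimizer with the fast rate.

Section 2 recalls the estimator and explains the mechanism. Section 3 reviews earlier work, Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Sparse-input neural networks

Fix $L\ge1$ and hidden-layer widths $m_1,\dots,m_L$. A network with parameters $\eta=\{(\theta_a,t_a)\}_{a=1}^{L+1}$ computes

$$z_0(x)=x,\qquad z_a(x)=\tanh(\theta_az_{a-1}(x)+t_a),\qquad f_\eta(x)=\theta_{L+1}z_L(x)+t_{L+1}.$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a matrix are entrywise. For $\alpha\in[0,1]$, the sparse group lasso penalty is

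$$\Omega(\theta_1)=\sum_j\big\{(1-\alpha)\|\theta_{1,\cdot,j}\|_1+\alpha\|\theta_{1,\cdot,j}\|_2\big\}.$$

Write $R_n(\eta)=n^{-1}\sum_i(y_i-f_\eta(x_i))^2$ for the training error. Given $\lambda,\lambda_0>0$, SPINN minimizes

$$J(\eta)=R_n(\eta)+\lambda\,\Omega(\theta_1)+\lambda_0\sum_{a=2}^{L+1}\|\theta_a\|_2^2.\tag{1}$$

The minimum is attained. Along a minimizing sequence the weights and the output intercept stay bounded. A hidden node whose intercept diverges becomes constant, and can be absorbed into the next layer's intercepts.

### 2.1 Tuning Hyper-parameters

Here is the mechanism, informally. When $p\gg n$, the irrelevant features can reproduce the noise with a coefficient vector $\beta$ of $\ell_1$-norm about $\sqrt{n/\log(p/n)}$. A network can imitate this linear function with a chain of single nodes, using first-layer weights $\beta/g^L$ and a large weight $g$ in each upper layer. The cost is

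$$\lambda\|\beta\|_1g^{-L}+L\lambda_0g^2.$$

Optimizing over $g$ shows that the chain pays for itself unless $\lambda^2\lambda_0^L\gtrsim\log(p/n)/n$. To avoid overfitting, one penalty parameter must therefore be at least of order $\{\log(p/n)/n\}^{1/(L+2)}$. It then shrinks the true weights by that amount.

The proofs must add two things. No nonlinear network fits the noise more cheaply than the chain, and an overfitted minimizer cannot predict well enough to beat this rate.

## 3 Related Work

Guarantees for norm-regularized networks usually bound the size of the upper layers in advance. Bartlett (1998) constrains the weights, and Dinh and Ho (2020) use a compact parameter set with $p$ fixed. The fast rate of Feng and Simon (2017) uses a constraint and adapts Städler et al. (2010); our Lemma 5 follows that argument. Taheri et al. (2021) remark that direct penalization of the weights is hard to analyze, and obtain rates near $n^{-1/2}$ by penalizing a separate scale parameter. Luo and Halabi (2023) point out that a first-layer penalty can be weakened by moving scale into later layers. We know of no earlier lower bound for (1), or matching bounds for its global minimizers.

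It is known that layerwise penalties can induce concave penalties on the fitted function (Neyshabur et al., 2015; Hoff, 2017; Ongie and Parhi, 2026). The closest work is on deep linear models with weight decay, where the global minimizer collapses discontinuously to zero (Ziyin et al., 2022; Kamber and Parhi, 2026). Those results describe the criterion for given data. We instead follow the competition between signal and noise in a nonlinear network as $n$ and $p$ grow. The scalar problem we reach in Theorem 3 is that of bridge regression (Knight and Fu, 2000).

Zhang et al. (2017) prove slow rates for penalized linear regression by constructing ill-conditioned designs with poor local minima. Here the features are independent, and it is the global minimum that is poor.

Several tools have precedents. Lemma 1 is an approximate form of the $\ell_1$-quotient property (Litvak et al., 2005; Wojtaszczyk, 2010). Lemma 2 bounds the measure of a polar body in the manner of Gluskin (1989). Lemma 4 uses general position as in Tibshirani (2013). Chatterji and Long (2022) used sparsity to bound the risk of linear interpolators from below. Proposition 1 uses the smallness of the set where a map is not proper, an idea of Jelonek (1993) for polynomial maps.

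## 4 Theoretical Guarantees

### 4.1 Problem Setup and Notation

We observe $n$ independent copies of $(X,Y)$, with

$$Y=f^*(X)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),\quad\sigma>0,$$

and $\varepsilon$ independent of $X$. The $p$ features are independent draws from a fixed density on $[-B,B]$ with mean zero and variance one. Centering and scaling can be absorbed into $t_1$ and $\lambda$, so this includes the uniform design simulated by Feng and Simon.

The true function is a fixed network $f^*=f_{\eta^*}$ that uses only a fixed set $S$ of features. Write $\eta=(\eta_S,V)$, where $V=\theta_{1,\cdot,S^c}$ holds the irrelevant weights and $\eta_S\in\mathbb R^D$ holds all other parameters. Let $EQ^*$ be the finite orbit of $\eta^*$ under permutations and sign flips of hidden nodes. Let $d(\eta)$ be the Euclidean distance from $(\eta_S,0)$ to $EQ^*$. The excess loss and its truncated version are

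$$\mathcal E(\eta)=E\{f_\eta(X)-f^*(X)\}^2,\qquad \bar{\mathcal E}(\eta)=E\big[1\wedge\{f_\eta(X)-f^*(X)\}^2\big].$$

Throughout, $n\to\infty$ and $\log p\cdot\log n=o(n)$. "With high probability" means with probability tending to one. Positive constants $c,C$ may depend on the feature distribution, $\sigma$, $\eta^*$ and the architecture. They do not depend on $n,p,\alpha,\lambda$ or $\lambda_0$. Put

$$\rho=\sqrt{\frac{\log(p\vee n)}n},\qquad\text{and, for }p>n,\qquad\gamma=\sqrt{\frac{2\log(p/n)}n}.$$

### 4.2 Results

We use a version of the curvature and identifiability conditions of Feng and Simon. Because (1) is unconstrained, it must cover arbitrarily large weights.

**Condition 1.** The rows of $\theta_1^*$ are nonzero, and no two are equal up to sign. There is $h_{\min}>0$ such that $\bar{\mathcal E}(\eta)\ge h_{\min}\{1\wedge d(\eta)^2\}$ whenever $V=0$.

The condition does not involve $p$, and it is typical.

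**Proposition 1.** For every architecture and every nonempty $S$, Condition 1 holds for Lebesgue-almost every $\eta_S^*\in\mathbb R^D$.

In the following theorems, $A$ is any sufficiently large constant.

**Theorem 1.** Suppose Condition 1 holds.

(a) Let $p\log n=o(n)$ and $\lambda=\lambda_0=A\rho$. With high probability, every global minimizer $\hat\eta$ of (1) satisfies $\mathcal E(\hat\eta)\le CA^2\log n/n$.

(b) Let $p/n\to\infty$ and $\log p\le n^{2/(L+4)}$. With high probability, simultaneously for all $\alpha\in[0,1]$ and all $\lambda,\lambda_0>0$, every global minimizer satisfies

$$\mathcal E(\hat\eta)\ge c\left(\frac{\log(p/n)}n\right)^{2/(L+2)}.$$

For $\lambda=\lambda_0=A\gamma^{2/(L+2)}$, with high probability every global minimizer satisfies the reverse inequality with $CA^2$ in place of $c$.

The lower bound is simultaneous, so it applies to cross-validation and to any other rule for choosing the penalty parameters. The two parts together show that the best excess loss rises by a factor of at least $n^{L/(L+2)-o(1)}$ as $p$ passes $n$.

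The next result compares local and global minimizers of a single criterion.

**Theorem 2.** Suppose Condition 1 holds, $p/n\to\infty$, and $\lambda=\lambda_0=A\sqrt{\log p/n}$. With high probability, (1) has a local minimizer with excess loss at most $CA^2\log p/n$, while every global minimizer has excess loss at least $c$.

When the network has room for the chain of Section 2.1, we can locate the onset of overfitting exactly. Call a node *unused* if all its incoming and outgoing weights vanish. Condition 1 is not assumed here, and $f^*=0$ is allowed.

**Theorem 3.** Suppose $\eta^*$ has an unused node in every hidden layer. Let $p/n\to\infty$, let $\lambda,\lambda_0\to0$, and suppose

$$\frac{n\lambda^2\lambda_0^L}{8\log(p/n)}\to\Lambda\in(0,\infty).\qquad\text{Put}\qquad\Lambda_c=L^L\left(\frac{\sigma}{L+1}\right)^{2L+2}.$$

The training error of any global minimizer of (1) converges in probability:

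$$R_n(\hat\eta)\to\begin{cases}\sigma^2&\text{if }\Lambda>\Lambda_c,\\ r^2&\text{if }\Lambda<\Lambda_c,\end{cases}$$

where $r$ is the smallest positive root of $r^{L+2}(\sigma-r)^L=\Lambda$. As $\Lambda\uparrow\Lambda_c$, this root increases to $\sigma/(L+1)$.

The limiting training error thus skips the whole interval $(\sigma^2/(L+1)^2,\sigma^2)$. The threshold does not depend on $\alpha$, the widths or $f^*$. Formally setting $L=0$ gives the lasso level $\lambda=2\sigma\sqrt{2\log(p/n)/n}$, with no jump.

Finally, we identify the responsible feature of the penalty. For fixed $q_1,q\ge1$, consider

$$J(\eta)=R_n(\eta)+\lambda\,\Omega(\theta_1)^{q_1}+\lambda_0\sum_{a=2}^{L+1}\|\theta_a\|^{q},\qquad\kappa=\frac1{q_1}+\frac Lq.\tag{2}$$

The upper-layer norms may be any fixed norms invariant under permutations and sign changes of rows and columns. Constants may now depend on these choices too. Criterion (1) has $\kappa=(L+2)/2$.

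**Theorem 4.** Suppose Condition 1 holds.

(a) Let $q_1=1$, $p/n\to\infty$ and $\log p\le n^{1/(\kappa+1)}$. Both bounds of Theorem 1(b) hold for (2), with exponent $1/\kappa$. The upper bound is attained at $\lambda=\lambda_0=A\gamma^{1/\kappa}$.

(b) Let $\kappa=1$ and $\lambda=\lambda_0=A\rho$. With high probability, every global minimizer of (2) has excess loss at most $CA^2\rho^2$.

By (a), no power of the upper-layer norms recovers the fast rate while $q_1=1$. Lasso-type penalties on every layer, as in Scardapane et al. (2017), give exponent $1/(L+1)$ when the intercepts are unpenalized. By (b), taking $q_1=q=L+1$ does recover it. With one hidden layer, this amounts to squaring the sparse group lasso penalty.

## 5 Discussion

The constraint in the theory of sparse-input networks is essential to the fast rate. The ridge penalty prevents the amplification of noise only at the price of a large bias. Theorem 2 also bears on the practice of trying several initializations: the run with the lowest criterion value need not be the best predictor.

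Several questions remain. We prove that a good local minimizer exists, but not that generalized gradient descent finds it. The architecture and $S$ are fixed, and we treat only squared error. Theorem 1 does not cover overparameterized networks, the window $n/\log n\lesssim p\lesssim n$, or $\log p>n^{2/(L+4)}$. In the last range, our proof still gives the lower bound $c/\log p$.

## A Proofs

Write $\|v\|_n=\|v\|_2/\sqrt n$ for $v\in\mathbb R^n$, and identify a function with its values on the sample. The design matrix $\mathbf X$ has columns $x^{(j)}$. With high probability,

$$\|y\|_n\le C,\qquad\big|\|\varepsilon\|_n^2-\sigma^2\big|\le\rho,\qquad\max_j\|x^{(j)}\|_n\le1+o(1).$$

We use these bounds without further mention. In particular, $J(\hat\eta)\le J(0)\le C$. Define

$$N(\eta)=\Omega(\theta_1)\prod_{a=2}^{L+1}\|\theta_a\|_2,\qquad\Pi(\eta)=\Omega(\theta_1)^{q_1}+\sum_{a=2}^{L+1}\|\theta_a\|^q,$$

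so that $N\le C\Pi^\kappa$. Gaussian concentration, symmetrization, Maurey's sampling argument and the Sudakov–Fernique inequality can be found in Vershynin (2018).

### A.1 Proof of Proposition 1

In this subsection, networks have only the inputs $S$. The uniqueness theorem of Fefferman (1994) gives a set $\mathcal G\subset\mathbb R^D$, whose complement is a countable union of hyperplanes, with the following property. Two members of $\mathcal G$ that compute the same function differ by permutations and sign flips of hidden nodes. Fefferman also applies the activation at the output, which is immaterial because it is injective.

For a tuple of inputs $\mathbf u=(u_1,\dots,u_D)$, let $F_{\mathbf u}(\eta)=(f_\eta(u_i))_{i\le D}$.

*The Jacobian determinant of $F_{\mathbf u}$ is nonzero for almost every $(\eta,\mathbf u)$.* It is analytic, so suppose it vanishes identically. Then the largest rank $k$ of the gradients $\nabla_\eta f_\eta(u)$, over all $\eta$ and all finite sets of inputs, is less than $D$. Near a point attaining $k$, the constant rank theorem divides the parameter space into slices of dimension $D-k$. By maximality of $k$, every $f_\eta(u)$ is constant along each slice. By Fubini's theorem, some slice contains infinitely many points of $\mathcal G$. This contradicts Fefferman's theorem.

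*The set $\mathcal A_{\mathbf u}$ of finite limits of $F_{\mathbf u}(\eta_l)$ along sequences with $\|\eta_l\|_2\to\infty$ is null.* The set

$$\Big\{\Big(\eta\big/\sqrt{1+\|\eta\|_2^2},\ F_{\mathbf u}(\eta)\Big):\eta\in\mathbb R^D\Big\}$$

has dimension $D$ and is definable in the real exponential field, which is o-minimal (Wilkie, 1996). For a nonempty definable set $T$, one has $\dim(\overline T\setminus T)<\dim T$ (van den Dries, 1998, Chapter 4). The set $\mathcal A_{\mathbf u}$ is a projection of this frontier, so its dimension is less than $D$.

The image $F_{\mathbf u}(\mathcal G^c)$ is also null. For almost every $\mathbf u$, the map $F_{\mathbf u}$ is a local diffeomorphism off a null set, so preimages of null sets are null. The exceptional pairs $(\eta^*,\mathbf u)$ below form a countable union of definable sets, so Fubini's theorem applies. Almost every $\eta^*$ therefore lies in $\mathcal G$ and satisfies, for almost every $\mathbf u$,

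$$\det\nabla F_{\mathbf u}(\eta^*)\ne0,\qquad F_{\mathbf u}(\eta^*)\notin\mathcal A_{\mathbf u}\cup F_{\mathbf u}(\mathcal G^c).\tag{3}$$

Fix such an $\eta^*$, and suppose $\bar{\mathcal E}(\eta_l)\to0$. Along a subsequence, $f_{\eta_l}\to f^*$ on a set of positive Lebesgue measure. Choose $\mathbf u$ satisfying (3) with all its entries in this set. By (3), the subsequence is bounded and its limit points lie in $\mathcal G$. By analyticity they compute $f^*$, so they lie in $EQ^*$.

Thus $\bar{\mathcal E}$ is bounded away from zero outside every neighborhood of $EQ^*$. Near $EQ^*$ it grows quadratically, because the first part of (3) makes $E[\nabla f_{\eta^*}\nabla f_{\eta^*}^\top]$ positive definite. The requirement on the rows of $\theta_1^*$ excludes only a null set. ∎

### A.2 The cost of fitting noise

The first lemma constructs the chain. The second shows that no network does better.

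**Lemma 1.** Let $p/n\to\infty$, and let $e$ be either $y$ or $\varepsilon$. There is a random $\beta$, supported on $S^c$, such that

$$\|\mathbf X\beta-e\|_n=o_p(1),\qquad\gamma\|\beta\|_1\le\|e\|_n+o_p(1).$$

For $g\ge1$ and $b\in[0,1]$, let $f$ be the chain with first-layer weights $b\beta/g^L$, upper weights $g$ and zero intercepts. Then $\|f-be\|_n\le Cg^{-2}+o_p(1)$, uniformly in $g$ and $b$.

*Proof.* Condition on $e$, which is independent of the irrelevant features. Fix $\delta\in(0,1)$ and put

$$u=e/\|e\|_2,\qquad\ell=\log(p/n),\qquad\tau^2=2(1-\delta)\ell.$$

With high probability $\|u\|_\infty\le C\sqrt{\log n/n}$, so $\tau\|u\|_\infty\to0$. Let $\xi$ be distributed as a column of $\mathbf X$. Then

$$G(\xi)=\prod_{i=1}^n(1+\tau u_i\xi_i)$$

is the density of a probability law $Q$ relative to the law of $\xi$. Under $Q$, the coordinates are independent and bounded by $B$, with mean vector $\tau u$. Expanding $(1+v)\log(1+v)$ shows that, under $Q$, $\log G$ has mean $(1+o(1))\tau^2/2$. Its variance is $O(\tau^2)$.

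Set $H=\exp\{(1-\delta/2)\ell\}$ and $\bar G=G\,1\{G\le H\}$. Chebyshev's inequality gives $\pi:=Q(G>H)\to0$. We have $E\bar G\le1$ and $E\bar G^2\le H$. Applying Cauchy–Schwarz in each direction gives

$$\|E[\bar G\xi]-\tau u\|_2=\|E_Q[\xi\,1\{G>H\}]\|_2\le\tau\pi+B\sqrt\pi=o(\tau).$$

For $j\in S^c$, define

$$\beta_j=\frac{\|e\|_2}{\tau|S^c|}\,\bar G(x^{(j)}).$$

Then $\|E\mathbf X\beta-e\|_2=o(\|e\|_2)$, and

$$E\|\mathbf X\beta-E\mathbf X\beta\|_2^2\le\|e\|_2^2\,\frac{B^2nH}{\tau^2|S^c|}=o(\|e\|_2^2).$$

Also, $\tau\|\beta\|_1/\|e\|_2$ has mean at most one and variance at most $H/|S^c|\to0$. Letting $\delta\downarrow0$ slowly proves the first claim.

Put $\phi_s(v)=s\tanh(v/s)$. The chain computes $T_g(b\beta^\top x)$, where $T_g=\phi_g\circ\phi_{g^2}\circ\dots\circ\phi_{g^L}$. This function is 1-Lipschitz and satisfies $|T_g(v)-v|\le L|v|^3/g^2$. The second claim follows because $n^{-1}\sum_ie_i^6\le C$ with high probability. ∎

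Let $\varphi(M)=M\sqrt{\log(3+p/M^2)/n}$, with $\varphi(0)=0$. This function is increasing, and satisfies $\varphi(2M)\le2\varphi(M)$ and $\varphi(M)\le C\rho(M+1)$.

**Lemma 2.** (a) With high probability, every $\eta$ satisfies

$$\sqrt{R_n(\eta)}\ge\sigma-C\rho-C\varphi(N(\eta)).$$

(b) If $p/n\to\infty$, then for every fixed $\bar z$, uniformly over $\gamma N(\eta)\le\bar z$,

$$\sqrt{R_n(\eta)}\ge\sigma-\gamma N(\eta)-o_p(1).$$

*Proof.* Condition on $\mathbf X$. Fix $M\in[1,2n]$, $K\ge1$, and $\tau>0$ such that $\pi:=\Pr(\chi^2_{m_1}>\tau^2)\le1/2$. Put $k=\lceil M^2/K^2\rceil$. We show that, outside a further event of probability at most $1/n$,

$$\inf_{N(\eta)\le M}\sqrt{R_n(\eta)}\ge\sigma-(1+o(1))\frac{\tau M}{\sqrt n}-C\sqrt{\frac{K^2p\pi+k\log(3+p/k)+\log n}{n}}.\tag{4}$$

*Step 1: discretizing the upper layers.* Let $W=(\prod_{a\ge2}\|\theta_a\|_2)\,\theta_1$. Then $\sum_j\|W_{\cdot,j}\|_2\le M$, and $f_\eta(x)=h(Wx)$ for a 1-Lipschitz function $h$. If $N(\eta)=0$, take $h$ constant. Otherwise, $h-h(0)$ is a composition of the matrices $\theta_a/\|\theta_a\|_2$ and coordinatewise maps of the form

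$$\phi_{t,s}(v)=\frac{\tanh(t+sv)-\tanh t}{s}=\int_0^v\tanh'(t+sw)\,dw,\qquad s>0.$$

All arguments lie in $[-2Bn,2Bn]$. On this interval, $|\phi_{t,s}|\le2n^{-2}$ for large $n$ if $s\ge n^2$, or if $s<n^2$ and $|t|\ge n^4$. On the remaining box, $\phi_{t,s}$ is $Cn^2$-Lipschitz in $(t,s)$.

We may assume $|h(0)|\le Cn$, since otherwise $R_n(\eta)>\sigma^2$. It follows that the possible functions $h$ have a $1/n$-net, in the supremum norm on the ball of radius $2Bn$, consisting of at most $n^C$ functions that are all 1-Lipschitz.

*Step 2: partitioning the first layer.* Put $U=\mathbf XW^\top\in\mathbb R^{n\times m_1}$. The matrix $W$ is a convex combination of zero and the $2m_1p$ matrices whose single nonzero entry is $\pm\sqrt{m_1}M$. By Maurey's argument, an average of $k$ of these approximates $U$ to within $CM\sqrt{n/k}\le CK\sqrt n$. The possible $U$ therefore split into cells of diameter at most $CK\sqrt n$. The number of cells is at most

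$$\binom{2m_1p+k}{k}\le\exp\{Ck\log(3+p/k)\}.$$

*Step 3: the Gaussian width of a cell.* Let $\Gamma$ be a standard Gaussian $n\times m_1$ matrix, and set

$$\mathcal K=\{\Gamma:\|\Gamma^\top x^{(j)}\|_2\le\tau\|x^{(j)}\|_2\text{ for all }j\}.$$

Closed symmetric convex sets are positively correlated under a centered Gaussian law (Royen, 2014). Hence $\Pr(\Gamma\in\mathcal K)\ge(1-\pi)^p\ge\exp(-2p\pi)$. Gaussian concentration for the distance to $\mathcal K$ now gives $E\operatorname{dist}(\Gamma,\mathcal K)\le2\sqrt{p\pi}$.

Let $\tilde\Gamma$ be the projection of $\Gamma$ onto $\mathcal K$. It has mean zero by symmetry. For a cell $T$ and a fixed $U_0\in T$,

$$\begin{aligned}E\sup_{U\in T}\langle\Gamma,U\rangle&\le E\sup_{U\in T}\langle\tilde\Gamma,U\rangle+E\sup_{U\in T}\langle\Gamma-\tilde\Gamma,U-U_0\rangle\\&\le\tau M\max_j\|x^{(j)}\|_2+CK\sqrt{np\pi}=:w.\end{aligned}$$

*Step 4: distance from the noise.* For $h$ in the net and a cell $T$, let

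$$\mathcal V=\{(h(U_{i,\cdot})-f^*(x_i))_{i\le n}:U\in T\}.$$

By Sudakov–Fernique, $\mathcal V$ has Gaussian width at most $w$. For every $v$,

$$\|\varepsilon-v\|_2\ge\|\varepsilon\|_2-\langle\varepsilon/\|\varepsilon\|_2,v\rangle.$$

The length and direction of $\varepsilon$ are independent, so

$$E\operatorname{dist}(\varepsilon,\mathcal V)\ge\sigma\sqrt{n-1}-w/\sqrt{n-1}.$$

This distance is 1-Lipschitz in $\varepsilon$, whatever the diameter of the cell. Gaussian concentration and a union bound over $h$ and $T$ prove (4).

For (a), take $K=1$ and $\tau^2=C\log(3+p/M^2)$, with $C$ large enough that $\pi\le\frac12\wedge M^2/p$. Apply (4) to all dyadic $M\in[1,2n]$. The claim is trivial when $N(\eta)>n$.

For (b), fix $z,\delta>0$ and $K$. Take $M=z/\gamma$ and $\tau^2=2(1+\delta)\log(p/n)$. Then $p\pi=o(n)$, and $k\log(3+p/k)\le Cz^2n/K^2$ for large $n$. The right side of (4) is at least

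$$\sigma-z\sqrt{1+\delta}-Cz/K-o(1).$$

Let $\delta\downarrow0$ and $K\to\infty$. Monotonicity in $z$ and a finite grid give uniformity. ∎

### A.3 Proofs of Theorems 1 and 4

We work with criterion (2) and assume Condition 1. Theorem 1(b) is a special case of Theorem 4(a).

If $p/n\to\infty$ and $\kappa>1$, then

$$\rho=o(\gamma^{1/\kappa}).\tag{5}$$

Indeed, $\rho\le\gamma\to0$ when $p\ge n^2$. When $p<n^2$, we have $\rho^2\le2\log n/n$ and $\gamma^2\ge1/n$.

The next lemma extends Condition 1 to networks that use irrelevant features.

**Lemma 3.** Every $\eta$ satisfies $\bar{\mathcal E}(\eta)\ge c\,[1\wedge\{d(\eta)^2+\|V\|_2^2\}]$.

*Proof.* Write $\eta_S=(t_1,\omega)$. Two members of $EQ^*$ with the same $\theta_1$ arise from the same signed permutation of the first layer, so they have the same $t_1$. The $\omega$-parts of distinct members are therefore at least $2r_0$ apart, for some $r_0\in(0,1]$. Choose $(t_1^\circ,\omega^\circ)\in EQ^*$ with $\omega^\circ$ nearest to $\omega$.

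The irrelevant features only add $\zeta=VX_{S^c}$ to $t_1$. Conditioning on $\zeta$ and applying Condition 1 gives

$$\bar{\mathcal E}(\eta)\ge h_{\min}E(r_0^2\wedge Z),\qquad Z=\|\omega-\omega^\circ\|_2^2+\|t_1+\zeta-t_1^\circ\|_2^2.$$

The features are independent, bounded and standardized, so $EZ\ge d(\eta)^2+\|V\|_2^2$ and $EZ^2\le C(EZ)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge EZ/2)\ge c$. ∎

**Lemma 4.** (a) With high probability, $\|\mathbf Xv\|_n\le C(\|v\|_2+\rho\|v\|_1)$ for all $v\in\mathbb R^p$.

(b) Let $q_1=1$. Almost surely, for every tuning, every local minimizer has at most $nm_1+1$ nonzero first-layer columns.

*Proof.* (a) Let $k=p\wedge\lceil\rho^{-2}\rceil$. An $n\times k$ submatrix has operator norm at most $C(\sqrt n+\sqrt k+t)$ with probability at least $1-2\exp(-t^2)$ (Vershynin, 2018, Theorem 4.4.5). By a union bound, with high probability all such submatrices have norm at most $C\sqrt n$. Sort the coordinates of $v$ by magnitude and cut them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|v\|_2+\rho\|v\|_1$.

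(b) The gradient of $R_n$ in column $j$ has the form $\lambda H^\top x^{(j)}$, where $H\in\mathbb R^{n\times m_1}$ does not depend on $j$. At a nonzero column, stationarity forces $H^\top x^{(j)}$ to have dual sparse group lasso norm one. For fixed $(H,\alpha)$, this confines $x^{(j)}$ to a semialgebraic set of dimension at most $n-1$.

The $k$-tuples of columns that satisfy this for some common $(H,\alpha)$ thus form a semialgebraic set of dimension at most $nm_1+1+k(n-1)$. This is less than $kn$ when $k>nm_1+1$. The columns have a joint density, so such a set has probability zero. ∎

**Proof of the lower bound.** Let $q_1=1$. The high-probability events used below do not depend on the tuning. Let $\hat\eta$ be a global minimizer, and put

$$\delta^2=\mathcal E(\hat\eta),\qquad b^2=\frac1n\sum_i\|\hat Vx_{i,S^c}\|_2^2.$$

We prove that

$$\delta^2\ge c\min\{\gamma^{2/\kappa},\,1/\log p\}.\tag{6}$$

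This suffices, because $\gamma^{2/\kappa}\le2/\log p$ when $\log p\le n^{1/(\kappa+1)}$. We may assume $\delta^2\le c_0/\log p$ for a small constant $c_0$.

*Step 1: an accurate minimizer does not overfit.* After applying a symmetry to $\hat\eta$, Lemma 3 gives $\|\hat\eta_S-\eta_S^*\|_2+\|\hat V\|_2\le C\delta$. Lemma 4(b) then gives $\Omega(\hat V)\le C\sqrt n\,\delta$. Applying Lemma 4(a) to each row of $\hat V$,

$$b\le C\{\delta+\rho\,\Omega(\hat V)\}\le C\delta\sqrt{\log p}.\tag{7}$$

The network and its gradient in $\eta_S$ are bounded and Lipschitz in $\eta_S$ when $t_1$ is arbitrary and the other coordinates of $\eta_S$ are bounded. At observation $i$, the effect of $\hat V$ is to shift $t_1$ by $\hat Vx_{i,S^c}$. Hence

$$\|f_{\hat\eta}-f^*\|_n\le C(\delta+b)\le\sigma/4$$

for small $c_0$. It follows that $J(\hat\eta)\ge R_n(\hat\eta)\ge\sigma^2/4$.

*Step 2: the penalties are large.* By Lemma 1 with $e=y$, there is a constant $g_0$ such that

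$$J(\hat\eta)\le\frac{\sigma^2}8+\frac{C\lambda}{\gamma g^L}+C\lambda_0g^q\qquad\text{for all }g\ge g_0.$$

Choose $g$ to make the last term equal to $\sigma^2/16$. Either this $g$ is less than $g_0$, or the middle term is at least $\sigma^2/16$. Thus

$$\lambda_0\ge c\qquad\text{or}\qquad\lambda\lambda_0^{L/q}\ge c\gamma.\tag{8}$$

In both cases, $\lambda\vee\lambda_0\ge c\gamma^{1/\kappa}$.

*Step 3: large penalties cause bias.* The gradient $\nabla_{\eta_S}R_n(\eta^*)$ is $O_p(n^{-1/2})$. By the Lipschitz property and Cauchy–Schwarz,

$$\|\nabla_{\eta_S}R_n(\hat\eta)\|_2\le C(\rho+\delta+b).$$

The criterion is stationary under rescaling of $\hat\theta_{1,\cdot,S}$, and under rescaling of $\hat\theta_{L+1}$. Both have norms bounded above and away from zero. Here $\theta^*_{L+1}\ne0$, since Condition 1 rules out a constant $f^*$. The criterion is also stationary under rescaling of $\hat V$, and the derivative of $R_n$ along that rescaling is at most $Cb\sqrt{R_n(\hat\eta)}$ in absolute value. Therefore

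$$\lambda\vee\lambda_0\le C(\rho+\delta+b),\qquad\lambda\,\Omega(\hat V)\le Cb.\tag{9}$$

Fix a large constant $C_1$.

*Case 1: $\lambda\ge C_1\rho$.* The second inequality in (9) gives $\rho\,\Omega(\hat V)\le Cb/C_1$. The first inequality in (7) then improves to $b\le C\delta$. Hence $c\gamma^{1/\kappa}\le C(\rho+\delta)$, and (6) follows from (5).

*Case 2: $\lambda<C_1\rho$.* Now (7)–(9) give

$$c\,(1\wedge\gamma/\rho)^{q/L}\le\lambda_0\le C\big(\rho+\delta\sqrt{\log p}\big).$$

If $p\ge n^2$, then $\gamma\ge\rho$, so $\delta^2\ge c/\log p$. If $p<n^2$, then $\delta$ is at least a fixed negative power of $\log n$, which exceeds $\gamma^{1/\kappa}$. This proves (6). ∎

For the upper bounds, we first treat networks with bounded weights.

**Lemma 5.** Fix $M$. There are $A_0$ and $C$, depending on $M$, with the following property. Let $\lambda=\lambda_0=\mu$, where $A_0\rho\le\mu\to0$. With high probability, every $\eta$ with $\Pi(\eta)\le M$ and $J(\eta)\le J(\eta^*)$ satisfies $\mathcal E(\eta)\le C\mu^2$ and lies within $\ell_1$-distance $C\mu$ of $EQ^*$.

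*Proof.* We first show that for fixed $M'$, with high probability,

$$\sup_{\|\eta\|_1\le M'}\|\nabla R_n(\eta)-\nabla\mathcal E(\eta)\|_\infty\le C_{M'}\rho.\tag{10}$$

Each coordinate of the gradient of the loss has the form $a_0(x,\eta)+\varepsilon a_1(x,\eta)$. Let $\omega$ now collect the parameters other than $\theta_1$. On the ball, $a_0$ and $a_1$ are uniformly bounded, and uniformly Lipschitz in $(\theta_1x,\omega)$. By Sudakov–Fernique, their one-sided Gaussian complexities are at most

$$\frac CnE\sup_{\|\eta\|_1\le M'}\Big\{\sum_i\langle g_i,\theta_1x_i\rangle+\sqrt n\,\langle g',\omega\rangle\Big\}\le C_{M'}\rho,$$

where $g_i$ and $g'$ are independent standard Gaussian vectors. Apply symmetrization and bounded differences to $\pm a_0$, and Gaussian concentration to $\pm\varepsilon a_1$. A union bound over the $O(p)$ coordinates proves (10).

Integrating (10) from any $\eta^\circ\in EQ^*$ in the ball gives

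$$\mathcal E(\eta)\le R_n(\eta)-R_n(\eta^*)+C_{M'}\rho\|\eta-\eta^\circ\|_1.\tag{11}$$

Now take $\eta$ as in the lemma. We have $R_n(\eta)\le R_n(\eta^*)+C\mu$, so its output intercept is bounded. Clipping its hidden intercepts to $[-T,T]$ changes $f_\eta$ uniformly by at most $C\exp(-T)$. Applying (11) to the clipped network,

$$\mathcal E(\eta)\le C\mu+C\exp(-T)+C_T\rho.$$

Take $T$ to be a large constant. Lemma 3 then gives $d(\eta)\le1$, so $\eta$ itself lies in a fixed $\ell_1$-ball.

Let $\eta^\circ$ be the nearest member of $EQ^*$, and write $d=d(\eta)$. By equivalence of norms in fixed dimension and convexity of powers,

$$\|\eta-\eta^\circ\|_1\le C\{d+\Omega(V)\},\qquad\Pi(\eta)-\Pi(\eta^*)\ge c\,\Omega(V)-Cd.$$

Combine these with (11) and $J(\eta)\le J(\eta^*)$. For large $A_0$,

$$\mathcal E(\eta)+\tfrac c2\mu\,\Omega(V)\le C\mu d\le C\mu\sqrt{\mathcal E(\eta)},$$

where the last step is Lemma 3. Both claims follow. ∎

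**Proof of the upper bounds.** Write $\mu=\lambda=\lambda_0$, $\hat N=N(\hat\eta)$ and $\hat\Pi=\Pi(\hat\eta)$. By Lemma 5, it suffices to bound $\hat\Pi$ by a constant independent of $A$. Lemma 2(a) and $J(\hat\eta)\le J(\eta^*)$ give

$$\mu\hat\Pi\le\mu\Pi(\eta^*)+C\rho+C\varphi(\hat N).\tag{12}$$

Also $\mu\hat\Pi\le J(0)\le C$.

*Theorems 1(b) and 4(a).* Here $\mu=A\gamma^{1/\kappa}$ and $\kappa>1$. Put $z=\gamma\hat N$. For large $A$,

$$z^{1/\kappa}\le C\mu\hat\Pi/A\le1.$$

If $z=0$, then $\varphi(\hat N)=0$. Otherwise $p/\hat N^2=2(p/n)\log(p/n)/z^2$, and so

$$\varphi(\hat N)\le Cz\sqrt{\log(3/z)}\le Cz^{1/\kappa}\le C\mu\hat\Pi/A.$$

For large $A$, this term is absorbed into the left side of (12). By (5), $\hat\Pi\le C$.

*Theorem 4(b).* Here $\mu=A\rho$ and $\hat N\le C\hat\Pi$. Thus $\varphi(\hat N)\le C\mu(\hat\Pi+1)/A$, and (12) again gives $\hat\Pi\le C$.

*Theorem 1(a).* Here $\mu=A\rho$, so $\hat\Pi\le n$ and the output intercept is $O(n)$. Clip the hidden intercepts to $[-n^2,n^2]$, and round all $O(p)$ parameters to a polynomially fine grid. This places $f_{\hat\eta}$ within $1/n$, uniformly, of a deterministic set of $\exp\{O(p\log n)\}=\exp\{o(n)\}$ functions.

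Let $\Delta=f_{\hat\eta}-f^*$. Gaussian tail bounds and Hoeffding's inequality over this set give

$$n^{-1}|\langle\varepsilon,\Delta\rangle|\le o_p(1)(1+\|\Delta\|_n),\qquad\bar{\mathcal E}(\hat\eta)\le\|\Delta\|_n^2+o_p(1).$$

Since $\|\Delta\|_n^2\le2n^{-1}\langle\varepsilon,\Delta\rangle+\mu\Pi(\eta^*)$, we obtain $\bar{\mathcal E}(\hat\eta)=o_p(1)$. By Lemma 3, the upper-layer weights are bounded independently of $A$. So $\hat N\le C\hat\Pi$, and the argument for Theorem 4(b) applies. ∎

### A.4 Proof of Theorem 2

Put $\mu=A\rho$. Minimize $J$ over a closed $\ell_1$-ball around $\eta^*$ whose fixed radius is less than half the separation of $EQ^*$. By Lemma 5, the minimizer has excess loss at most $C\mu^2$ and lies within $C\mu$ of $\eta^*$. It is therefore interior, and is a local minimizer of (1).

For the global minimizers, apply Lemma 1 with $e=y$ and $g=\gamma^{-1/(L+2)}$. By (5),

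$$R_n(\hat\eta)\le J(\hat\eta)\le o_p(1)+C\mu\gamma^{-2/(L+2)}=o_p(1).$$

Suppose $\mathcal E(\hat\eta)$ is below a sufficiently small constant. Lemma 3 then bounds the output layer, so $|f_{\hat\eta}|\le C$ everywhere. This gives $R_n(\hat\eta)\ge n^{-1}\sum_i(|y_i|-C)_+^2$. The right side has a positive limit because the noise is Gaussian, so this event has probability tending to zero. ∎

### A.5 Proof of Theorem 3

Let $\Lambda_n=\lambda^2\lambda_0^L/(4\gamma^2)$, so that $\Lambda_n\to\Lambda$. We compare $J$ with

$$\Psi(z)=(\sigma-z)_+^2+(L+2)(\Lambda z^2)^{1/(L+2)},\qquad z\ge0.$$

*Lower bound.* Put $\hat z=\gamma N(\hat\eta)$. The penalty at $\hat\eta$ is the sum of $L+2$ numbers: two copies of $\lambda\Omega(\hat\theta_1)/2$, and the terms $\lambda_0\|\hat\theta_a\|_2^2$. Their product is $\Lambda_n\hat z^2$. By the arithmetic–geometric mean inequality,

$$J(\hat\eta)-R_n(\hat\eta)\ge(L+2)(\Lambda_n\hat z^2)^{1/(L+2)}.\tag{13}$$

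In particular, $\hat z$ is bounded. Lemma 2(b) gives

$$R_n(\hat\eta)\ge(\sigma-\hat z)_+^2-o_p(1).\tag{14}$$

Hence $J(\hat\eta)\ge\Psi(\hat z)-o_p(1)$.

*Upper bound.* Since $\lambda,\lambda_0\to0$, we have $J(\eta^*)=\Psi(0)+o_p(1)$. For $z\in(0,\sigma]$, place the chain of Lemma 1 on the unused nodes of $\eta^*$, with

$$e=\varepsilon,\qquad b=z/\sigma,\qquad\lambda_0g^2=(\Lambda_nz^2)^{1/(L+2)}.$$

Then $g\to\infty$, so the training error tends to $(\sigma-z)^2$. The chain's ridge penalty is $L(\Lambda_nz^2)^{1/(L+2)}$. For every $\alpha$, its first-layer penalty is at most

$$(1+o_p(1))\frac{\lambda z}{\gamma g^L}=2(\Lambda_nz^2)^{1/(L+2)}+o_p(1).$$

Since $\Psi$ increases beyond $\sigma$, we conclude that $J(\hat\eta)\le\min\Psi+o_p(1)$.

If $\Psi$ has a unique minimizer $z^*$, the two bounds give $\hat z\to z^*$ in probability. Then (13) and (14) give $R_n(\hat\eta)\to(\sigma-z^*)^2$.

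*The scalar problem.* For $0<z\le\sigma$, the difference $\Psi(z)-\Psi(0)$ has the sign of

$$\Lambda-\frac{z^L(2\sigma-z)^{L+2}}{(L+2)^{L+2}}.$$

The fraction is largest at $z=\sigma L/(L+1)$, where it equals $\Lambda_c$. So zero is the unique minimizer when $\Lambda>\Lambda_c$.

When $\Lambda<\Lambda_c$, every minimizer is positive. On $(0,\sigma]$, the derivative $\Psi'(z)$ has the sign of $\Lambda-(\sigma-z)^{L+2}z^L$. The product is unimodal and vanishes at both endpoints. Hence $\Psi$ has exactly one positive local minimum, at the larger root $z=\sigma-r$.

Finally, $r^{L+2}(\sigma-r)^L$ is increasing on $[0,\sigma/(L+1)]$ and equals $\Lambda_c$ at the right endpoint. This gives the stated limit of $r$. ∎
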